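# Overshoot-Free Consensus of First-Order Agents over Clustered Networks: The Exact Sampling Bound under Lost Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the clustered-network controller of Zegers and Phillips, an agent sums several estimators, one for each cluster containing one of its neighbors, and each estimator is reset by a different timer. We ask how slowly these timers may run before an agent can leave the convex hull of the initial states, and how the answer depends on the clusters. We treat first-order agents with a common estimator matrix, and we allow measurements to be lost, in which case they are omitted from the reset. For every clustered network, we determine the largest admissible sampling interval exactly. It depends only on the gains and on how each agent's neighbors are distributed among the clusters. With zero-order holds, gain $g$, and $d$ neighbors split evenly among $k$ clusters, an agent's bound is $c_k/(gd)$, where $c_1=1$, $c_2=12-8\sqrt2$, and $c_k$ decreases to $0.6476\ldots$; the classical delay criterion gives only $1/e$. For integrators below the bound, consensus is exponential under uniform joint connectivity. Above it, on every 2-connected graph with degrees between $3$ and $N-2$, some periodic pattern of events and losses makes the disagreement diverge.

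**Keywords:** Multi-Agent Systems; Clustered Networks; Asynchronous Sampling; Set Invariance; Nonoscillation

## 1. Introduction

### 1.1 Motivation

Zegers and Phillips [1] proposed a consensus controller for networks divided into clusters and applied it to the rendezvous of marine crafts. Each agent samples its own cluster on a private timer, and it samples each adjacent cluster on a timer assigned to that pair of clusters. The control input is the sum of the resulting estimators.

Continuous-time averaging has a safety property that exponential stability alone does not give: no vehicle leaves the convex hull of the initial positions. Thus, every convex operating region is respected. The controller in [1] can lose this property, because an agent acts on several outdated copies of its own state, and the cluster partition decides how many. This suggests the following question. *How slowly may the timers run before an agent can overshoot the hull, and what does each additional adjacent cluster cost?*

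### 1.2 Background

The authors of [2] study clustered networks with continuous communication inside clusters and impulsive communication between them. In [1], all measurements are intermittent, and the ensemble is modeled as a hybrid system in the sense of [3]. Global exponential stability (GES) is derived from a matrix inequality whose dimension grows with the network. Path constraints and the influence of the cluster structure on that inequality are left for future work. In [4], Lyapunov arguments give sufficient sampling bounds for asynchronous links in terms of Laplacian eigenvalues.

Convexity arguments for delayed and asynchronous consensus appear in [5, 6, 7]. In those models, an agent compares outdated information about its neighbors with its *current* state. When its own state is outdated as well, large delays destroy stability [8], and switching of the graph can do so too [9].

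### 1.3 Comparison to Previous Work

The closest results belong to oscillation theory [10, 11]. The equation $\dot\omega(t)=-\sum_i a_i\omega(t-\delta_i(t))$, with $a_i>0$ and $0\le\delta_i(t)\le T$, has a positive solution if $T\sum_i a_i\le 1/e$. This constant is optimal for general delays, and the criterion applies to sample-and-hold signals. Equations with regularly spaced sampling are treated in [12].

For equal weights and evenly staggered periodic timers, a characteristic equation as in [10] yields the numbers $c_k$ of the abstract. Such a calculation concerns one schedule only. The issue here is to control *all* aperiodic schedules, with arbitrary weights, and we are not aware of an earlier exact result of this kind.

We borrow three devices: division by a positive solution [10, 11], contraction of a sliding-window hull [5, 7], and convexity in logarithmic variables in the spirit of [13]. No stability result from [1] is used.

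### 1.4 Approach & Contributions

We measure time by the logarithm of the solution of a scalar test equation. In this clock, the worst placement of the timers solves a separable convex program, which yields an explicit number $T^\star_{\mathcal G}$ for each clustered network. For first-order agents (Assumption 1), the contributions are the following.

1. The hull is invariant for all schedules and all measurement losses if and only if the sampling bound $T$ satisfies $T\le T^\star_{\mathcal G}$ (Theorem 1). Corollary 1 evaluates the threshold for zero-order holds.
2. If $T<T^\star_{\mathcal G}$ and the free dynamics have no exponentially growing mode, then consensus is exponential under uniform joint connectivity (Theorem 2). The condition is checked agent by agent.
3. If $T>T^\star_{\mathcal G}$, the free dynamics have an eigenvalue on the imaginary axis, and the graph is 2-connected with degrees in $[3,N-2]$, then some pattern of events and losses causes divergence (Theorem 3).

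Assumption 1 is necessary for hull invariance when the coupling is nonzero and there are at most as many outputs as states (Proposition 1). Without losses, the bound remains sharp over the class of all networks (Proposition 2).

### 1.5 Organization

Section 2 defines the threshold. Sections 3 and 4 state the problem and reduce the closed loop. Section 5 treats invariance and consensus, and Section 6 treats behavior above the threshold. Section 7 gives an example. Two lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1 Notation

Let $[k]:=\{1,\dots,k\}$, and let $\operatorname{co}$ denote the convex hull. For $a\in\mathbb R^k_{>0}$, let $|a|:=\sum_i a_i$ and $a_{\min}:=\min_i a_i$. The remainder $\ell \bmod s$ lies in $[0,s)$. Signals are right-continuous functions of ordinary time, and time derivatives are right derivatives.

### 2.2 Clusters, Inter-Clusters, and Channels

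Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N\ge2$ agents, with neighbor sets $\mathcal N_p$. The set $\mathcal V$ is partitioned into clusters $\mathcal V_1,\dots,\mathcal V_M$ that induce connected sub-graphs. The edges joining two given clusters form an inter-cluster. Every agent and every inter-cluster has a timer.

Each nonempty set $\mathcal N_{pc}:=\mathcal N_p\cap\mathcal V_c$ is called a *channel* of agent $p$. It is driven by the timer of $p$ if $p\in\mathcal V_c$, and by the corresponding inter-cluster timer otherwise. The channels of an agent partition its neighbor set and have distinct timers.

### 2.3 The Threshold Function

Fix $\kappa\in\mathbb R$ and $a\in\mathbb R^k_{>0}$. If $|a|\le\kappa$, set $T^\star(a):=\infty$. Otherwise, for $s>0$ and $\theta\in\mathbb R^k$, define

$$
R_\theta(\ell):=\sum_{i\in[k]}a_i e^{(\ell-\theta_i)\bmod s},\qquad
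P(s):=\inf_\theta\int_0^s\frac{d\ell}{R_\theta(\ell)-\kappa},\qquad
T^\star(a):=\sup_{s>0}P(s). \tag{1}
$$

Clearly, $T^\star$ is nonincreasing in each $a_i$. Moreover,

$$
P(s)\ge\frac{s}{|a|e^s-\kappa},\qquad\text{and}\qquad
P(s)\le\frac{s}{|a|-\kappa+a_{\min}(e^{s/2}-1)}\ \text{ if }k\ge2. \tag{2}
$$

The first bound follows from $R_\theta\le|a|e^s$. For the second, take $\theta_i=is/k$, so that some remainder in (1) is always at least $s/2$.

**Lemma 1.** Let $|a|>\kappa$, $s>0$, and $b_i:=(e^s-1)a_i$. Define $f_i$ by

$$
f_i\big(\log(1+b_i/\nu)\big):=\int_\nu^{\nu+b_i}\frac{d\alpha}{\alpha(\alpha-\kappa)},\qquad \nu>\max\{0,\kappa\}.
$$

Then each $f_i$ is strictly convex, and

$$
P(s)=\min\Big\{\sum_i f_i(u_i):\ \sum_i u_i=s\Big\}, \tag{3}
$$

with the minimum attained where all $f_i'(u_i)$ agree. Furthermore, the infimum in (1) is attained at phases $\theta_1<\dots<\theta_k<\theta_{k+1}:=\theta_1+s$ whose spacings $v_i(s):=\theta_{i+1}-\theta_i$ are continuous in $s$. △

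*Proof.* See Appendix A. ∎

## 3. Problem Formulation

Agent $p$ has state $x_p\in\mathbb R^n$, output $Hx_p\in\mathbb R^m$, and one estimator $\eta_{pc}\in\mathbb R^m$ per channel. Fix $0<\underline T\le T<\infty$. Each timer starts in $[0,T]$ and decreases at unit rate. On reaching zero, it produces an *event* and is reset to any value in $[\underline T,T]$. The closed loop is

$$
\dot x_p=Ax_p+BK_u\sum_c\eta_{pc},\qquad
\dot\eta_{pc}=K\eta_{pc},\qquad
\eta_{pc}^+=\sum_{q\in\mathcal S_{pc}}H(x_q-x_p), \tag{4}
$$

where $\eta_{pc}$ is reset at the events of its timer. The set $\mathcal S_{pc}\subseteq\mathcal N_{pc}$ consists of the neighbors that $p$ successfully measures, and it may change from event to event.

A solution is *loss-free* if $\mathcal S_{pc}=\mathcal N_{pc}$ always. This case is the controller of [1] with a common estimator matrix $K$; losses are an addition made here. A solution is *initialized* if each $\eta_{pc}(0)$ is given by the reset formula for some $\mathcal S_{pc}$. In particular, zero initial estimators qualify.

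**Definition 1.** System (4) is *hull invariant* if every initialized solution satisfies

$$
x_p(t)\in e^{At}\operatorname{co}\{x_q(0):q\in\mathcal V\}\qquad\text{for all }p\in\mathcal V,\ t\ge0. \tag{5}
$$

A solution is *$\Delta$-connected* if, for every $t\ge0$, the arcs $q\to p$ such that $p$ measures $q$ during $[t,t+\Delta]$ contain a directed spanning tree. △

For $A=0$, (5) is ordinary invariance of the initial hull. The objective is to find all $T$ for which (4) is hull invariant, and to relate this range to the maximum allowable transmission interval (MATI) for consensus.

## 4. Hybrid System Modeling

### 4.1 Admissible Agents

**Assumption 1 (first-order agents).** The matrix $H$ is invertible, $BK_uH=gI_n$ for some $g>0$, and $H^{-1}KH=A-\kappa I_n$ for some $\kappa\in\mathbb R$. △

The basic example is the integrator, with $A=0$, $B=H=I_n$, $K_u=gI_n$, and $K=-\kappa I_n$. There, $\kappa=0$ is a zero-order hold and $\kappa>0$ is a leaky hold.

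**Proposition 1.** Suppose $m\le n$ and $BK_uH\ne0$. If (5) holds for all loss-free initialized solutions on some clustered network, then Assumption 1 holds. △

*Proof.* Start all timers at $T$, agent $p$ at $0$, and all other agents at $\xi\in\mathbb R^n$. For $t\in[0,T]$,

$$
e^{-At}x_p(t)=|\mathcal N_p|\Psi(t)\xi,\qquad \Psi(t):=\int_0^te^{-A\sigma}BK_ue^{K\sigma}H\,d\sigma .
$$

By (5), $\Psi(t)\xi$ is a nonnegative multiple of $\xi$ for every $\xi$. Hence, $\Psi(t)$ is a nonnegative multiple of $I_n$, and $\Psi'(0)=BK_uH=gI_n$ with $g>0$. Since $m\le n$, it follows that $H$ is invertible and $BK_u=gH^{-1}$. Finally, $\Psi''(0)=g(H^{-1}KH-A)$ is also a multiple of $I_n$. ∎

Assumption 1 is in force from now on. Define

$$
a_{pc}:=g|\mathcal N_{pc}|,\qquad a_p:=(a_{pc})_c,\qquad T^\star_{\mathcal G}:=\min_{p\in\mathcal V}T^\star(a_p). \tag{6}
$$

### 4.2 Reduced Dynamics

Count $t=0$ as an event of every timer, and let $\hat t_{pc}=\hat t_{pc}(t)$ be the last event of channel $(p,c)$ up to time $t$. Let $z_p:=e^{-At}x_p$. Since $BK_ue^{K\sigma}H=ge^{-\kappa\sigma}e^{A\sigma}$,

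$$
\dot z_p=\sum_c a_{pc}e^{-\kappa(t-\hat t_{pc})}\big(r_{pc}(t)-z_p(\hat t_{pc})\big). \tag{7}
$$

Here, $r_{pc}$ is the mean of $z_q(\hat t_{pc})$ over $q\in\mathcal N_{pc}$, with each lost term replaced by $z_p(\hat t_{pc})$. Equation (7) holds for $t\ge0$ along initialized solutions, and for $t\ge T$ along all solutions.

An agent that measures only neighbors resting at the origin obeys the *test equation*

$$
\dot\omega(t)=-\sum_{i\in[k]}a_ie^{-\kappa(t-\hat t_i)}\omega(\hat t_i),\qquad\omega(0)=1, \tag{8}
$$

where $\hat t_i$ is the last event of timer $i$. With $\psi:=e^{\kappa t}\omega$, and as long as $\omega>0$,

$$
\dot\psi=-(\nu-\kappa)\psi,\qquad \nu(t):=-\frac{\dot\omega(t)}{\omega(t)}=\sum_ia_i\frac{\psi(\hat t_i)}{\psi(t)}. \tag{9}
$$

If $\psi(t)>0$ and $(t,t+h)$ contains no event, then direct integration gives

$$
\frac{\psi(t+h)}{\psi(t)}=1-(\nu(t)-\kappa)\varphi(h),\qquad\varphi(h):=\int_0^he^{\kappa\sigma}d\sigma. \tag{10}
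$$

## 5. Stability Analysis

The next two lemmas show that $T^\star(a)$ is the exact positivity threshold of (8).

**Lemma 2.** Let $|a|>\kappa$ and $T<P(s)$ for some $s>0$. For every schedule in which consecutive events of each timer are at most $T$ apart, the solution of (8) is positive and satisfies $|a|\le\nu(t)\le|a|e^s$ for all $t\ge0$. △

*Proof.* Extend $\psi$ by $1$ to negative times. By (9), (10), and induction over the events, $\psi$ is strictly decreasing on $t\ge0$ and $\nu\ge|a|$ for as long as $\psi$ is positive. It suffices to prove

$$
\psi(t-T)<e^s\psi(t)\qquad\text{for all }t\ge0, \tag{11}
$$

because (11) gives positivity in steps of length $T$, and then (9) gives $\nu\le|a|e^s$.

Suppose (11) first fails at $t_1$, and let $t_0:=\max\{0,t_1-T\}$. Then $\psi$ is positive and decreasing on $[0,t_1]$, and $\psi(t_0)=e^s\psi(t_1)$. Thus, $\ell(t):=\log(\psi(t_0)/\psi(t))$ increases from $0$ to $s$ on $[t_0,t_1]$, with $\dot\ell=\nu-\kappa$.

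Every timer $i$ has an event in $[t_0,t_1]$. Let $\sigma_i$ be the first, and set $\theta_i:=\ell(\sigma_i)$. There are two cases.

- If $t\in[\sigma_i,t_1]$, then $\psi(\hat t_i)\le\psi(\sigma_i)$ by monotonicity.
- If $t\in[t_0,\sigma_i)$, then $\hat t_i\ge\sigma_i-T$, and so $\psi(\hat t_i)\le\psi(\sigma_i-T)\le e^s\psi(\sigma_i)$.

In both cases, $\psi(\hat t_i)/\psi(t)\le e^{(\ell(t)-\theta_i)\bmod s}$ for $t\in(t_0,t_1)$. Hence, $\nu(t)\le R_\theta(\ell(t))$, and

$$
T\ge t_1-t_0=\int_0^s\frac{d\ell}{\nu-\kappa}\ge\int_0^s\frac{d\ell}{R_\theta(\ell)-\kappa}\ge P(s),
$$

which is a contradiction. ∎

**Lemma 3.** If $T>T^\star(a)$, then there are timers of period $T$, with suitable initial values in $(0,T]$, for which the solution of (8) takes a negative value. △

*Proof.* See Appendix B. ∎

**Theorem 1.** Under Assumption 1, for every clustered network and every $\underline T\in(0,T]$, system (4) with losses is hull invariant if and only if $T\le T^\star_{\mathcal G}$. △

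*Proof.* **Necessity.** Suppose $T>T^\star(a_p)$. Start agent $p$ at $\xi\ne0$ and all others at $0$. Let $p$ receive all its measurements, let the others lose all of theirs, and run the timers of $p$'s channels as in Lemma 3. Then $z_p(t)=\omega(t)\xi$ leaves the segment from $0$ to $\xi$.

**Sufficiency.** First, suppose $T<T^\star_{\mathcal G}$. Let $\omega_p$ solve (8) with the weights and event times of agent $p$, and let $\nu_p:=-\dot\omega_p/\omega_p$. If $|a_p|>\kappa$, then Lemma 2 applies.

If $|a_p|\le\kappa$, first increase one weight until $|a_p|=\kappa$, and assign the added weight to $z_p(\hat t_{pc})$ in the mean $r_{pc}$. This leaves (7) unchanged and gives $\omega_p=e^{-\kappa t}$. In all cases, $\omega_p>0$ and $g\le\nu_p\le\bar\nu$, where $\bar\nu$ does not depend on the solution.

By applying linear functionals to (7), we may take $z_p$ to be scalar. Define $\chi_p:=z_p+\dot z_p/\nu_p$. Since $\frac{d}{dt}(z_p/\omega_p)=\nu_p\chi_p/\omega_p$,

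$$
z_p(t)=\frac{\omega_p(t)}{\omega_p(t')}z_p(t')+\int_{t'}^t\frac{\omega_p(t)}{\omega_p(\sigma)}\nu_p(\sigma)\chi_p(\sigma)\,d\sigma,\qquad t\ge t'. \tag{12}
$$

Now expand $\nu_p\chi_p=\dot z_p+\nu_pz_p$ using (7) and (8), and apply (12) with $t'=\hat t_{pc}$. The result is

$$
\chi_p(t)=\sum_c\frac{a_{pc}e^{-\kappa(t-\hat t_{pc})}}{\nu_p(t)}
\left[r_{pc}(t)+\int_{\hat t_{pc}}^t\frac{\omega_p(\hat t_{pc})}{\omega_p(\sigma)}\nu_p(\sigma)\chi_p(\sigma)\,d\sigma\right]. \tag{13}
$$

All weights in (12) and (13) are nonnegative. In each equation they sum to one, by (8) and $\frac{d}{dt}(1/\omega_p)=\nu_p/\omega_p$. Since $\omega_p$ decreases, the total density multiplying $\chi_p(\sigma)$ in either equation is at most $\bar\nu$.

Let $J(t)$ be the smallest closed interval containing the values of all $z_p$ and $\chi_p$ on $[\max\{0,t-T\},t]$. We claim that

$$
J(t)\subseteq J(t')\qquad\text{for }t\ge t'. \tag{14}
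$$

Subtract a constant so that $\max J(t')=0$. Let $W(t)$ be the supremum of the positive parts of all $z_p$ and $\chi_p$ on $[t',t]$. By (12), $z_p(t)\le\bar\nu\int_{t'}^tW$. Then (13) gives $\chi_p(t)\le2\bar\nu\int_{t'}^tW$. Hence, $W(t)\le2\bar\nu\int_{t'}^tW$, and $W\equiv0$ by Gronwall's inequality. The lower endpoint is symmetric, so (14) holds. By (13), $J(0)=\operatorname{co}\{z_q(0)\}$, which proves (5).

If $T=T^\star_{\mathcal G}$, multiply all event times by $\vartheta<1$ and keep the same sets $\mathcal S_{pc}$. The resulting solutions satisfy (5). Bounded intervals contain finitely many events, so the states converge locally uniformly to those of the given solution as $\vartheta\to1$. ∎

To measure the distance to consensus, let $E:=\max_{p,q}\|x_p-x_q\|+\max_{p,c}\|\eta_{pc}\|$.

**Theorem 2.** Suppose Assumption 1 holds, no eigenvalue of $A$ has positive real part, and $T<T^\star_{\mathcal G}$. For every $\Delta>0$, there are $C,\alpha>0$ such that every $\Delta$-connected solution, initialized or not, satisfies $E(t)\le Ce^{-\alpha t}E(0)$ for all $t\ge0$. △

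*Proof.* Work with one coordinate of $z$. For an arbitrary solution, (13) and (14) hold from time $T$ onward. Fix $t_0\ge T$. If $J(t_0)$ is a point, it remains so. Otherwise, normalize it to $[0,1]$. By (12) and (14),

$$
z_p(t)\ge e^{-\bar\nu(t-t')}z_p(t'),\qquad t\ge t'\ge t_0. \tag{15}
$$

Let $\gamma:=ge^{-|\kappa|T}/\bar\nu$. If $p$ measures $q$ at time $\sigma\ge t_0$, then (13) gives $\chi_p\ge\gamma z_q(\sigma)$ on $[\sigma,\sigma+\underline T)$. By (12),

$$
z_p(\sigma+\underline T)\ge\gamma(1-e^{-g\underline T})z_q(\sigma).
$$

Set $D:=\Delta+\underline T$, $t_j:=t_0+jD$, and $\beta:=\gamma(1-e^{-g\underline T})e^{-\bar\nu D}$. Then $z_p(t_{j+1})\ge\beta z_q(t_j)$ whenever $q=p$ or $p$ measures $q$ during $[t_j,t_j+\Delta]$. The same estimates hold for $1-z$.

Consider the sets

$$
\mathcal U_j:=\{p:z_p(t_j)\ge\beta^j/2\},\qquad \mathcal L_j:=\{p:1-z_p(t_j)\ge\beta^j/2\}.
$$

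Both are nondecreasing in $j$, and their union is $\mathcal V$. One of them contains the root of the spanning tree for $[t_j,t_j+\Delta]$, and that set grows unless it equals $\mathcal V$. Therefore, one of them equals $\mathcal V$ at $j=N$. By symmetry, suppose $\mathcal U_N=\mathcal V$.

By (15), all $z_p$ are at least $\beta':=e^{-2\bar\nu T}\beta^N/2$ on $[t_N,t_N+2T]$. By (13), all $\chi_p$ are at least $\gamma\beta'$ on $[t_N+T,t_N+2T]$. Thus, the length of $J$ contracts by the factor $1-\gamma\beta'$ over every interval of length $ND+2T$.

On $[0,T]$, the state differences and estimators obey a linear system with a bounded number of jumps. Hence, $E$ on that interval and the length of $J(T)$ are at most a fixed multiple of $E(0)$. The differences $z_p-z_q$ therefore decay exponentially. So do the differences $x_p-x_q$, since $\|e^{At}\|$ grows at most polynomially, and so do the estimators by (4). ∎

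Loss-free solutions are $T$-connected. Thus, for these agents, Theorem 2 gives GES of consensus for the controller of [1] without solving a matrix inequality. The threshold is explicit when $\kappa=0$.

**Corollary 1.** Let $\kappa=0$. Then

$$
T^\star(a)=\sup_{\lambda>0}\ \frac{2\sum_i\big(\sqrt{1+\lambda^2a_i^2}-1\big)/a_i}{\prod_i\big(\lambda a_i+\sqrt{1+\lambda^2a_i^2}\big)-1}. \tag{16}
$$

For two channels,

$$
T^\star(a_1,a_2)=\frac{4}{\big(\sqrt{a_1}+\sqrt{a_2}+\sqrt{a_1+a_2}\big)^2}. \tag{17}
$$

For $k$ channels,

$$
1\ \ge\ |a|\,T^\star(a)\ \ge\ c_k:=\sup_{s>0}\frac{4k^2\sinh^2(s/(2k))}{e^s-1}, \tag{18}
$$

and the second inequality is an equality for equal weights. The constants $c_k$ decrease to $c_\infty:=\max_{s>0}s^2/(e^s-1)=0.6476\ldots$ △

*Proof.* When $\kappa=0$, one has $f_i(u)=2(\cosh u-1)/b_i$. The minimizer in (3) therefore satisfies $\sinh u_i=\lambda a_i$ for some $\lambda>0$. Using $\lambda$ in place of $s=\sum_iu_i$ as the parameter gives (16).

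For $k=2$, the arithmetic-geometric mean inequality gives

$$
\min_{u_1+u_2=s}\Big(\frac{\cosh u_1}{a_1}+\frac{\cosh u_2}{a_2}\Big)=\Big(\frac1{a_1^2}+\frac1{a_2^2}+\frac{2\cosh s}{a_1a_2}\Big)^{1/2}.
$$

Substitute this into (3) and square. With $\varrho:=\sqrt{a_1a_2}\,P/2$, the value $P=P(s)$ is the unique positive root of

$$
|a|P=(e^s-1)(e^{-s}-\varrho^2).
$$

This forces $\varrho<1$. The right side is at most $(1-\varrho)^2$, with equality when $e^s=1/\varrho$. Hence, the largest value of $P$ solves $\sqrt{|a|P}+\sqrt{a_1a_2}\,P/2=1$, which gives (17).

Equal phases in (1) give $P(s)\le(1-e^{-s})/|a|$, which is the first inequality in (18). For the second, the Cauchy–Schwarz and Jensen inequalities give

$$
\sum_i\frac{4\sinh^2(u_i/2)}{a_i}\ge\frac{4}{|a|}\Big(\sum_i\sinh(u_i/2)\Big)^2\ge\frac{4k^2}{|a|}\sinh^2\frac{s}{2k},
$$

with equality for equal weights and equal $u_i$. Finally, $2k\sinh(s/(2k))$ decreases to $s$. For $k\ge2$, the functions in (18) vanish as $s\to0$ and $s\to\infty$, so their convergence is uniform by Dini's theorem. ∎

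**Remark 1.** The sufficiency proofs are local. With heterogeneous upper bounds as in [1], it is enough that the timers driving agent $p$ satisfy the stated condition with $T^\star(a_p)$, for each $p$.

**Remark 2.** If $\kappa\ge g\max_p|\mathcal N_p|$, every finite $T$ is admissible. For one channel and $0<\kappa<a$, (1) gives $T^\star=\kappa^{-1}\log(a/(a-\kappa))$, which diverges as $\kappa\uparrow a$. For two or more channels, (2) gives $T^\star\le2/a_{\min}$ whenever $\kappa<|a|$. The threshold of such an agent therefore *jumps* to infinity at $\kappa=|a|$.

## 6. Robustness

An overshoot of the hull may be small. However, losses can preserve it and allow it to be repeated.

**Theorem 3.** Suppose Assumption 1 holds and $A$ has an eigenvalue on the imaginary axis. Let $\mathcal G$ be 2-connected with all degrees in $[3,N-2]$, and let $T>T^\star_{\mathcal G}$. For all sufficiently small $\underline T>0$, there is a periodic pattern of events and losses under which the disagreement of some initialized solution grows exponentially. In this pattern, every agent measures every neighbor in each period. △

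*Proof.* Choose $p$ with $T>T^\star(a_p)$. Since $p$ is not adjacent to all other agents, there is an agent $w$ at distance two from $p$. Let $q$ be a common neighbor, and let $q'\notin\{p,w\}$ be a third neighbor of $q$.

We concatenate blocks, each beginning with an event of every timer. By (7), each block acts linearly on scalar configurations $z\in\mathbb R^N$ and fixes $1_N$.

Consider a short block of length $h$ in which one agent measures one neighbor and all other measurements are lost. That agent moves the fraction $g\int_0^he^{-\kappa\sigma}d\sigma\in(0,1)$ of the way to the neighbor. Repeating this block approximates arbitrarily well the map in which the agent *copies* the neighbor.

First treat copies as exact. Start from the basis vector $\mathtt e_w$ and perform the following steps.

1. Agent $q$ copies $w$, then $p$ copies $q$, and then $q$ copies $q'$. Now $z_p=z_w=1$ and all other values are zero. In particular, all neighbors of $p$ are at zero.
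2. Only $p$ receives measurements, following the schedule of Lemma 3, until a time at which $z_p=-\varepsilon<0$. Timers that do not drive $p$ run with period $T$.
3. Along a spanning tree of $\mathcal G-w$ rooted at $p$, each agent copies its parent. Such a tree exists by 2-connectivity.

The result is $(1+\varepsilon)\mathtt e_w-\varepsilon1_N$. Thus, the induced map on $\mathbb R^N/\operatorname{span}(1_N)$ has the eigenvalue $1+\varepsilon$.

Replace each copy by sufficiently many short blocks, and append one sufficiently short loss-free block. By continuity, the induced map still has spectral radius greater than one. The finitely many inter-event times lie in $(0,T]$, so periodic repetition is admissible for small $\underline T$. Hence, some real solution $z(t)$ has exponentially growing disagreement at the multiples of the period.

Finally, the assumption on $A$ provides a real vector $\xi$ with $\inf_{t\ge0}\|e^{At}\xi\|>0$. Take $x_i(t):=z_i(t)e^{At}\xi$ for $i\in\mathcal V$. ∎

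For integrators on these graphs, Theorems 2 and 3 identify $T^\star_{\mathcal G}$ as the exact MATI under losses, when no minimum inter-event time is prescribed in advance. The next result shows that losses are not needed to make the invariance bound sharp.

**Proposition 2.** Fix $\kappa$, $a\in\mathbb R^k_{>0}$, and $T>T^\star(a)$. For all sufficiently small $g>0$, there is a clustered network of integrators with $T^\star_{\mathcal G}\ge T^\star(a)$ on which a loss-free initialized solution, with all timers of period $T$, violates (5). △

*Proof.* Take a hub that forms its own cluster, together with $k$ further clusters. The $i$th is a path on $\lfloor a_i/g\rfloor$ agents, each joined to the hub. The weights of the hub lie in $(a_i-g,a_i]$, so its threshold is at least $T^\star(a)$. Every other agent has total weight at most $3g$. By (2) and the definition of $T^\star$, its threshold tends to infinity as $g\to0$.

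Start the hub at $1$ and all others at $0$. Run the inter-cluster timers as in Lemma 3, and fix $t^*$ with $\omega(t^*)<0$. By Gronwall's inequality, all states are bounded on $[0,t^*]$ uniformly in small $g$. The agents other than the hub therefore move by $O(g)$. Consequently, the hub satisfies (8) up to an $O(g)$ forcing term, and its state at $t^*$ is $\omega(t^*)+O(g)<0$. ∎

## 7. Example & Discussion

The input transformation in [1, Section 7] makes the bow position of a marine craft a planar integrator. If (4) is run directly on the bow positions, Theorems 1 and 2 give rendezvous within the hull of the initial bow positions. The table lists the threshold of a craft with six neighbors, for $g=0.5$ and $\kappa=0$.

| Neighbors per cluster | $T^\star(a_p)$ |
|---|---|
| $(6)$ | $0.333$ |
| $(5,1)$ | $0.247$ |
| $(3,3)$ | $0.229$ |
| $(2,2,2)$ | $0.221$ |

The $1/e$ criterion gives $0.123$ in every case. Most of the cost of clustering is caused by the first neighbor in a second cluster. Indeed, by (17), moving a fraction $\epsilon$ of the weight to a second timer reduces the threshold by the fraction $\sqrt\epsilon+O(\epsilon)$. On the other hand, by (18), no partition reduces it by more than $1-c_\infty\approx35.2\%$.

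The overshoot can be checked by hand. Let $\kappa=0$, $a_1=a_2=1/2$, and $T=1$, which would be admissible with one timer. If two timers alternate at intervals of $1/2$, then (8) gives $\omega_{j+1}=\omega_j-(\omega_j+\omega_{j-1})/4$ with $\omega_{-1}=\omega_0=1$. The next three values are $1/2$, $1/8$, and $-1/32$.

## 8. Conclusion

For first-order agents with lost measurements, the clustered controller of [1] preserves the convex hull exactly up to the local threshold (6). The threshold is attained by periodic timers, and aperiodic timers can do no worse. For integrators on the graphs of Theorem 3, the same number separates exponential consensus from possible divergence.

A particular loss-free network may tolerate longer intervals, and the convergence rate in Theorem 2 depends on the network. The results do not cover the damped second-order reference model simulated in [1]. The corresponding threshold for the positions of such agents, started at rest, is not determined here.

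## Appendix A. Proof of Lemma 1

**Lower bound.** The function $R_\theta$ is $s$-periodic, satisfies $R_\theta'=R_\theta$ between the phases, and drops by $b_i$ at $\theta_i$. Perform coincident drops one at a time, and let $\nu_i\ge|a|$ be the value after drop $i$. For continuous $F$, a primitive of $F$ evaluated along $R_\theta$ is periodic. Therefore,

$$
\int_0^sF(R_\theta)R_\theta\,d\ell=\sum_i\int_{\nu_i}^{\nu_i+b_i}F(\alpha)\,d\alpha. \tag{19}
$$

Let $u_i:=\log(1+b_i/\nu_i)$. Taking $F(\alpha)=1/\alpha$ gives $\sum_iu_i=s$. Taking $F(\alpha)=1/(\alpha(\alpha-\kappa))$ shows that the integral in (1) equals $\sum_if_i(u_i)$. Hence, $P(s)$ is at least the infimum of the program in (3).

**The minimizer.** Differentiation at $u=\log(1+b_i/\nu)$ gives

$$
f_i'(u)=\Lambda(\nu,\nu+b_i),\qquad\Lambda(\alpha,\beta):=\frac{\alpha+\beta-\kappa}{(\alpha-\kappa)(\beta-\kappa)}.
$$

The function $\Lambda$ is symmetric, and $\partial_\alpha\Lambda=-\beta/((\alpha-\kappa)^2(\beta-\kappa))<0$. Since $\nu$ decreases as $u$ increases, $f_i$ is strictly convex.

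The range of $f_i'$ is $(0,\bar\mu)$ for every $i$, where $\bar\mu=\infty$ if $\kappa\ge0$ and $\bar\mu=1/|\kappa|$ otherwise. Let $u_i(\mu)$ solve $f_i'(u_i)=\mu$. As $\mu$ traverses $(0,\bar\mu)$, the sum $\sum_iu_i(\mu)$ increases strictly from zero. Its limit is infinite if $\kappa\le0$. If $\kappa>0$, its limit is

$$
\sum_i\log(1+b_i/\kappa)\ge\log\big(1+(e^s-1)|a|/\kappa\big)>s.
$$

Thus, exactly one $\mu$ gives $\sum_iu_i=s$, and this point is the minimizer by convexity. The defining equations are jointly continuous and strictly monotone in their unknowns, so the minimizer is continuous in $s$.

**Realization.** Let $\nu_i$ correspond to the minimizer, with indices taken modulo $k$. The numbers $\Lambda(\nu_i,\nu_i+b_i)$ agree, so the strict monotonicity of $\Lambda$ excludes $\nu_i\ge\nu_{i+1}+b_{i+1}$. Hence,

$$
v_i(s):=\log\frac{\nu_{i+1}+b_{i+1}}{\nu_i}>0,\qquad\sum_iv_i(s)=s.
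$$

Choose phases with these spacings. Both $\nu_i$ and $R_\theta(\theta_i)$ are periodic solutions of $\alpha_{i+1}=e^{v_i}\alpha_i-b_{i+1}$. Their difference is multiplied by $e^s\ne1$ in one cycle, so it vanishes. By (19), these phases attain the value in (3). ∎

## Appendix B. Proof of Lemma 3

Since $T^\star(a)<\infty$, one has $|a|>\kappa$. If $k=1$, start the timer at $T$. By (9) and (10), $\psi$ decreases strictly on $[0,T]$ and reaches zero at time $\int_0^\infty d\ell/(ae^\ell-\kappa)=T^\star(a)<T$. From now on, let $k\ge2$ and take timer indices modulo $k$.

**The schedule.** For $v\in\mathbb R^k_{>0}$, define

$$
Q_j(v):=\sum_{i=0}^{k-1}a_{j-i}\exp(v_{j-1}+\dots+v_{j-i}),\qquad
h_j(v):=\int_0^{v_j}\frac{d\ell}{Q_j(v)e^\ell-\kappa}, \tag{20}
$$

and let $\Pi(v):=\sum_{j\in[k]}h_j(v)$. Evaluating the integral gives

$$
e^{-v_j}+(Q_j(v)-\kappa)\,\varphi(h_j(v))=1. \tag{21}
$$

The smooth function $\Pi$ is the integral in (1) for phases with spacings $v$. Therefore, by Lemma 1,

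$$
\Pi(v)\ge P\Big(\sum_jv_j\Big),\qquad\Pi(v(s))=P(s). \tag{22}
$$

In particular, $P$ is continuous. By (2), it vanishes as $s\to0$ and $s\to\infty$, so it attains its maximum at some $s^*$. Set

$$
v^*:=v(s^*),\qquad h_j^*:=h_j(v^*),\qquad \bar h_j:=\frac{T}{T^\star(a)}h_j^*>h_j^*.
$$

Let $t_0:=0$ and $t_{j+1}:=t_j+\bar h_j$, and let timer $j$ have an event at $t_j$. Since $\sum_{j\in[k]}\bar h_j=T$, every timer has period $T$.

**Positivity would produce a cycle.** Suppose $\psi$ stays positive. Define $\delta_j:=\log(\psi(t_j)/\psi(t_{j+1}))$ for $j\ge0$, and $\delta_j:=0$ for $j<0$. By (9) and (10), for $j\ge0$,

$$
e^{-\delta_j}=1-(\nu(t_j)-\kappa)\varphi(\bar h_j),\qquad
\nu(t_j)=\sum_{i=0}^{k-1}a_{j-i}\exp(\delta_{j-1}+\dots+\delta_{j-i}).
$$

This recursion has period $k$ and is increasing in the previous terms. Induction gives $\delta_j>0$ for $j\ge0$, and $\delta_{j+k}\ge\delta_j$ for all $j$. The sequence is bounded because

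$$
a_je^{\delta_j}\le\nu(t_{j+1})<\kappa+1/\varphi(\bar h_{j+1}).
$$

Thus, it converges along the residue classes to some $v'\in\mathbb R^k_{>0}$ satisfying $e^{-v'_j}+(Q_j(v')-\kappa)\varphi(\bar h_j)=1$.

**No such cycle exists.** Each function

$$
G_j(v):=e^{-v_j}+(Q_j(v)-\kappa)\varphi(h_j^*)
$$

is convex. It satisfies $G_j(v^*)=1$ by (21), and $G_j(v')<1$ because $h_j^*<\bar h_j$. Hence, its derivative at $v^*$ in the direction $w:=v'-v^*$ is negative. Differentiating (21) then gives $\partial_wh_j(v^*)>0$ for every $j$. Consequently, $\partial_w\Pi>0$ on a ball around $v^*$.

Let $s_\epsilon:=s^*+\epsilon\sum_jw_j$. For small $\epsilon>0$, continuity of $v(\cdot)$ places the segment from $v(s_\epsilon)-\epsilon w$ to $v(s_\epsilon)$ inside that ball. The coordinates of the first endpoint sum to $s^*$. By (22),

$$
P(s_\epsilon)=\Pi(v(s_\epsilon))>\Pi(v(s_\epsilon)-\epsilon w)\ge P(s^*),
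$$

which contradicts the maximality of $P(s^*)$.

Therefore, $\omega$ has a first zero. At most one timer has an event at that instant, and the others hold positive samples. By (8), the right derivative of $\omega$ there is negative, so $\omega$ takes a negative value. ∎
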